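# Online Monge Speedups for Every Fixed Nonnegative Rank

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the dynamic program $h(n)=\min_{1\le j\le n}a(n,j)$ when each row of $a$ is revealed only after the previous minimum has been reported. Bar-Noy, Golin and Zhang solved it in constant amortized time per row for Monge arrays whose density matrix has rank one, and asked about higher ranks.

We obtain constant amortized time for every fixed *nonnegative* rank $k$, provided that the column vectors of a nonnegative factorization are supplied as the columns arrive. Equivalently, the minimum of a growing family of affine functions in any fixed dimension can be tracked in linear total time when the slopes decrease and the query points increase coordinatewise. The algorithm is deterministic, runs on the real RAM, and its bound does not depend on the magnitudes of the numbers.

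The result extends to sliding windows and to certain orders that change over time. It gives linear-time online algorithms for $D$-medians on a directed line with a fixed number of traffic classes, and for segmentation when the segment cost is a fixed polynomial, with nonnegative coefficients, in nonnegative additive statistics.

**Keywords** Dynamic programming · Monge property · Nonnegative rank · Lower envelope

## 1 Introduction

Many one-dimensional dynamic programs have the form

$$h(n)=\min_{1\le j\le n}a(n,j),\qquad n=1,\dots,N. \tag{1}$$

Direct evaluation takes $\Theta(N^2)$ time. If $a$ is Monge and all its entries are available, the SMAWK algorithm [2] takes $O(N)$ time. It does so by using late rows to rule out entries of early rows, which is impossible when the late rows depend on data that has not yet arrived.

Bar-Noy, Golin and Zhang [3] showed that the linear bound survives for a class of Monge arrays whose columns behave like lines in the plane. We show that it survives for sums of any fixed number of such arrays, given their column factors.

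This section fixes the model and states the results. Section 2 covers earlier work and the geometric theorem that we use. Section 3 gives the algorithm, Sect. 4 extends it, Sect. 5 applies it, and Sect. 6 lists open problems.

### 1.1 The Online Model

In step $n$ the algorithm may evaluate any entry of rows $1,\dots,n$ in constant time. It must report $h(n)$ before step $n+1$ begins. Later rows may depend on its answers, and it does not know $N$. Arithmetic operations and comparisons on reals take unit time.

Inequalities between vectors or matrices are entrywise. Constants in $O(\cdot)$ may depend on $k$.

### 1.2 The Results

**Definition 1** The array $a$ has the *online Monge property of order $k$* if there are reals $c_n$ and vectors $\beta_n,\delta_j\in\mathbb R^k$, with $\beta_n\ge0$ and $\delta_1\ge\delta_2\ge\cdots$, such that

$$a(n,j)-a(n-1,j)=c_n+\langle\delta_j,\beta_n\rangle\qquad(1\le j<n). \tag{2}$$

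Order one is the property introduced in [3]. Our main result is

**Theorem 2** *Fix $k$. Suppose that $a$ has the online Monge property of order $k$ and that $\delta_n$ is supplied in step $n$. Then a deterministic online algorithm computes each $h(n)$, with a minimizing index, and for every $N$ spends $O(N)$ time on the first $N$ steps.*

Supplying $\delta_n$ is condition (C3) of [3]. There it could be removed, but for $k\ge2$ it cannot simply be dropped (Sect. 4.4). The time bound also holds for minima over a sliding window (Sect. 4.2) and under a weaker form of monotonicity (Sect. 4.3).

For $k=1$ one can store the whole lower envelope of the columns. In higher dimensions the envelope can have superlinear complexity, so we only maintain a proof that no column has overtaken the current minimum. Groups of columns are replaced by a few artificial columns that bound them from below, and these are grouped in turn. A group is opened when one of its bounds becomes too weak.

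The key point is that such a bound never recovers. The false alarms raised during the whole life of a block of columns can therefore be counted at the end of that life, where they correspond to simplices crossed by just two hyperplanes.

## 2 Background

### 2.1 Density Matrices and Nonnegative Rank

The *density* of $a$ is

$$F(n,j)=a(n,j)+a(n-1,j+1)-a(n-1,j)-a(n,j+1),\qquad 1\le j\le n-2.$$

The array is *Monge* if $F\ge0$; see [5]. We say that $F$ has *nonnegative rank* at most $k$ if $F(n,j)=\langle\beta_n,e_j\rangle$ for nonnegative vectors $\beta_n,e_j\in\mathbb R^k$.

This is equivalent to Definition 1. Indeed, (2) gives such a factorization with $e_j=\delta_j-\delta_{j+1}$. Conversely, a factorization gives (2) with $\delta_j=-\sum_{i<j}e_i$ and $c_n=a(n,1)-a(n-1,1)$.

The closing question of [3] is whether the speedup can be kept for densities of rank at most $k$, for some $k>1$. For nonnegative matrices of rank at most two, rank and nonnegative rank agree [8]. So, when the $\delta_j$ are supplied, Theorem 2 answers that question positively. It also answers its analogue for every fixed nonnegative rank.

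### 2.2 Earlier Work

The linear-time algorithm of Larmore and Schieber [10] lets columns depend on earlier minima, but it reads ahead in the rows. The algorithm of [3], which generalizes one for medians on a line [9], does not read ahead. Wang [14] maintains an envelope of lines with sorted slopes under sliding-window updates in constant amortized time.

For $k>1$, problem (1) can be treated as a sequence of insertions and extreme-point queries in $\mathbb R^{k+1}$. General data structures give polylogarithmic time per step for $k=2$ [6], and a positive power of $N$ for $k\ge3$ [1]. Thresholds on increasing counters can also be tracked by repeated halving, as in [12], at a cost that depends on the magnitudes of the numbers.

We borrow three ideas. Our monitors adapt the kinetic tournament of Basch, Guibas and Hershberger [4] to motion that is not known in advance. Handling items in groups, and tolerating a small fraction of premature releases, recalls Chazelle's soft heap [7]. Checking a simple sufficient condition in place of a complicated one is the principle of geometric stream monitoring [13].

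### 2.3 Simplicial Partitions

A hyperplane *crosses* a set if it meets the set without containing it.

**Theorem 3** (Matoušek [11]) *For each fixed $d\ge2$ there are constants $\kappa\ge1$ and $\alpha>0$ with the following property. Given $m$ distinct points of $\mathbb R^d$ and $2\le r\le m^\alpha$, one can deterministically partition them in $O(m\log r)$ time into at most $\kappa r$ classes of at most $\kappa m/r$ points each. Each class comes with a relatively open simplex containing it, possibly of lower dimension, and every hyperplane crosses at most $\kappa r^{1-1/d}$ of these simplices.*

We use it in the following form.

**Lemma 4** *For each fixed $d$ there is an integer $A\ge1$ with the following property. Given a list of $m$ points of $\mathbb R^d$, possibly with repetitions, and an integer $\tau\ge1$, one can split the list in $O(\tau m)$ time into at most $2^{A\tau}$ buckets, and give each bucket at most $A$ points called markers, so that:*

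(a) *every point lies in the convex hull of the markers of its bucket;*

(b) *all markers lie in the axis-parallel bounding box of the list;*

(c) *for every affine function $\varphi$, at most $2^{-\tau}m$ points have $\varphi>0$ while some marker of their bucket has $\varphi\le0$.*

*Proof* Make the points distinct by appending their positions in the list as an extra coordinate. Take $\kappa,\alpha$ for dimension $d+1$, and let $r=\lceil(\kappa^22^\tau)^{d+1}\rceil$. If $m^\alpha<r$, use singleton buckets, each marked by a copy of its point. Otherwise use the classes of Theorem 3. In both cases there are $2^{O(\tau)}$ buckets.

In the second case each simplex is described by $O(1)$ equations and strict inequalities $g>0$. Replace each $g>0$ by $g\ge g_0$, where $g_0>0$ is the minimum of $g$ on the class, and intersect with the bounding box of the class. This gives a compact polytope with $O(1)$ vertices that contains the class and lies in the simplex. Its vertices, without the extra coordinate, are the markers. They satisfy (a) and (b).

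A point counted in (c) lies in a simplex crossed by the hyperplane $\varphi=0$. There are at most $\kappa^2mr^{-1/(d+1)}\le2^{-\tau}m$ such points. □

## 3 The Main Algorithm

In this section we assume that $c_n$ and $\beta_n$ are also supplied in step $n$. Section 4.1 removes this assumption.

### 3.1 Walking on the Lower Envelope

Put $u_n=\sum_{i=2}^n\beta_i$, $P_n=\sum_{i=2}^nc_i$, $v_j=-\delta_j$ and $q_j=a(j,j)-P_j+\langle u_j,v_j\rangle$. Both $u_n$ and $v_j$ are nondecreasing, and (2) gives

$$a(n,j)=P_n+L_j(u_n),\qquad L_j(u)=q_j-\langle u,v_j\rangle. \tag{3}$$

An *item* is a point $z=(q,v)\in\mathbb R^{k+1}$. Column $j$ is the item $(q_j,v_j)$. All other items will be markers. A marker is a separate object even if its coordinates equal those of a column.

The algorithm keeps a point $(u,t)$ and a *pointer* $p$. The *slack* of an item is

$$\operatorname{sl}(z)=q-\langle u,v\rangle-t.$$

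It is affine in $z$ for fixed $(u,t)$, and affine in $(u,t)$ for fixed $z$. We maintain the invariant

(I) Column $p$ has slack zero, and every column added so far has nonnegative slack.

The pointer never decreases. In step $n$, the vector $u$ travels along the segment from $u_{n-1}$ to $u_n$ in a series of *motions*. During a motion $p$ is fixed and $t=L_p(u)$.

Call an affine function *falling* if it has the form $\theta-\langle w,x\rangle$ with $w\ge0$. For a column $f$, *frame $f$* is the coordinate system

$$x=(u,y_f),\qquad y_f=t+\langle u,v_f\rangle.$$

**Lemma 5**

(a) *A motion decreases no coordinate of a frame $f>p$, and decreases the slack of no column $j\le p$.*

(b) *If $v\ge v_f$, the slack of $(q,v)$ is falling in frame $f$.*

(c) *If $f\le f'$, a function that is falling in frame $f'$ is falling in frame $f$.*

*Proof* If $u$ increases by $\Delta\ge0$, then $y_f$ changes by $\langle\Delta,v_f-v_p\rangle$ and the slack of column $j$ changes by $\langle\Delta,v_p-v_j\rangle$. This proves (a). Part (b) follows from $\operatorname{sl}(q,v)=q-\langle u,v-v_f\rangle-y_f$, and (c) follows from $y_{f'}=y_f+\langle u,v_{f'}-v_f\rangle$. □

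### 3.2 Monitors

We first build a structure with polylogarithmic cost. Section 3.3 will ensure that large copies of it are rarely updated.

A *monitor* stores falling functions on $\mathbb R^d$, called its *members*. It can read a point $x$ whose coordinates never decrease, but does no work when $x$ moves. It displays at most $2^d$ falling functions called *guards*. Each guard is either a member or an auxiliary function called a *certificate*.

An *update* inserts or deletes a member. The only other operation is a *replay*, which may be applied to a guard that is a certificate and is nonpositive at $x$.

**Lemma 6** *For fixed $d$, a monitor for at most $m\ge2$ members can be implemented so that:*

(a) *at every point $x'\ge x$ where all guards are positive, all members are positive;*

(b) *starting from an empty monitor, any sequence of operations containing $U$ updates has length $O(U\log^{3d+1}m)$ and takes that much time.*

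*Proof* The *support* of $\varphi=\theta-\langle w(\varphi),x\rangle$ is $\{i:w_i(\varphi)>0\}$. For functions $\varphi,\psi$ with the same nonempty support $S$, define

$$\psi|\varphi=\psi-\lambda\varphi,\qquad\lambda=\min_{i\in S}\frac{w_i(\psi)}{w_i(\varphi)}>0. \tag{4}$$

This function is falling, and its support is a proper subset of $S$.

*The structure.* For each $S\subseteq\{1,\dots,d\}$ keep a binary tournament tree. Its leaves hold the members and certificates with support $S$, which we call its *entries*. The guards are the winners at the roots.

For $S=\emptyset$ the entries are constants, and the smaller wins each match. For $S\ne\emptyset$, each node favors the side from which its last winner came, initially either side. If one side is empty, the other wins. Otherwise let $\varphi$ come from the favored side and $\psi$ from the other, and use the first rule that applies.

1. If $\varphi(x)\le0$, then $\varphi$ wins.
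2. If $\psi(x)\le0$, then $\psi$ wins.
3. If $\psi|\varphi$ is positive at $x$ or identically zero, then $\varphi$ wins.
4. Otherwise $\psi$ wins.

Under rules 3 and 4 the node inserts the certificate $\text{loser}|\text{winner}$ into the tournament for its support, unless this function is identically zero. A node deletes its old certificate, if any, before a new match.

When a leaf is updated, we redo all matches above it. To replay a certificate, we redo the match that created it and all matches above that one.

A tournament creates no more certificates at a time than it has entries, so $2^dm$ leaves per tree suffice. Nodes are allocated when first used. The depth is $L=O(\log m)$.

*Part (a).* We show by induction on $|S|$ that all entries are positive at $x'$. This is clear for $S=\emptyset$. Otherwise descend from the root. A match whose winner is positive at $x'$ was not decided by rule 1 or 2. By (4), its loser is a positive multiple of the winner plus either zero or a certificate of smaller support. So the loser is positive too.

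*Part (b).* Fix a tournament with $S\ne\emptyset$ and put

$$K(\varphi)=\max(\varphi,0)\sum_{i\in S}\frac1{w_i(\varphi)}.$$

Say that $\psi$ *precedes* $\varphi$ if $K(\psi)\le K(\varphi)$ at every $x'\ge x$, with strict inequality wherever $\varphi$ is positive. This relation is transitive and persists as $x$ increases.

Under rule 2, clearly $\psi$ precedes $\varphi$. The same is true under rule 4. There $\psi\le\lambda\varphi$ at every $x'\ge x$, so both values of $K$ vanish where $\varphi\le0$. Where $\varphi>0$,

$$K(\psi)\le\lambda\varphi\sum_{i\in S}\frac1{w_i(\psi)}\le K(\varphi).$$

Equality throughout would force $w(\psi)=\lambda w(\varphi)$ and $\psi(x')=\lambda\varphi(x')$. Then $\psi|\varphi$ would be identically zero, which rule 3 excludes.

An *epoch* of a node $\nu$ runs from one update of a leaf below $\nu$ to the next. We claim that if the winner at $\nu$ changes from $\varphi$ to $\psi$ inside an epoch, then $\varphi$ is positive at that moment and $\psi$ precedes $\varphi$. Use induction on the height. The current winner of the favored child is either $\varphi$ or has just replaced $\varphi$ there. It either wins at $\nu$ or loses by rule 2 or 4. Transitivity gives the claim.

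Consequently, an entry that returns as the winner within an epoch precedes itself. It is then nonpositive and is not replaced in that epoch. So the successive winners of an epoch are distinct, except possibly the last. Each of them won at a child during the epoch.

Let $W(\nu)$ count all changes of winner at $\nu$, and let $U(\nu)$ count the updates below $\nu$. If $\nu$ has children $\nu',\nu''$, we obtain

$$W(\nu)\le W(\nu')+W(\nu'')+3U(\nu).$$

Hence $U'$ updates to this tournament give $\sum_\nu W(\nu)=O(U'L^2)$.

A replay at $\nu$ cannot end in rule 3. It either changes the winner, or ends in rule 1 and leaves $\nu$ without a certificate for the rest of the epoch. There are therefore $O(U'L^2)$ replays. Together with the updates, they take $O(U'L^3)$ time in this tournament and cause $O(U'L^3)$ updates to tournaments of smaller support.

The support can shrink at most $d$ times, and an update for $S=\emptyset$ costs $O(L)$. This proves (b). □

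### 3.3 The Data Structure

A *dyadic interval* of *height* $g$ is a set of column indices of the form $(i2^g,(i+1)2^g]$. It is *active* if all its columns have been added and lie to the right of $p$. Each interval is active during at most one period of time.

An active interval is *maximal* if no larger dyadic interval containing it is active. The maximal intervals partition the columns to the right of $p$, and at most two of them have the same height.

Let $A$ be the constant of Lemma 4 for $d=k+1$, and set

$$H_0=8A,\qquad H_{\ell+1}=H_\ell^2,\qquad\varepsilon_0=1,\qquad\varepsilon_\ell=4^{-H_{\ell-1}}\quad(\ell\ge1).$$

A *block of level* 0 is a single column. For $\ell\ge1$, a block of level $\ell$ is a dyadic interval of height $H_\ell$. Its *children* are the blocks of level $\ell-1$ inside it. The *class* of a dyadic interval is the largest level of a block that it contains.

#### 3.3.1 Blocks

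Each active block has a list of *outputs*. The only output of a level-0 block is its column.

A block $J$ of level $\ell\ge1$ receives *inputs* in batches. Its first batch, formed when it becomes active, consists of the current outputs of its children. Blocks that become active together are processed in order of increasing level.

Each batch is split into buckets by Lemma 4 with $\tau=2H_{\ell-1}$, so that $2^{-\tau}=\varepsilon_\ell$. The new buckets are *sealed*, and their markers become outputs of $J$. A sealed bucket $B$ of $J$ can later be opened as follows.

**Open$(B)$**

1. Unseal $B$ and remove its markers from the outputs of $J$.
2. *Release* each input $z$ held in $B$:
   - If $z$ is a column with positive slack, *promote* it, that is, make it an output of $J$.
   - If $z$ is a column with slack zero, record it as a *tie*.
   - If $z$ is a marker of a sealed bucket $B'$ of a child, call Open$(B')$.
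   - If $z$ is a marker of a bucket already opened, ignore it.
3. The items returned by these recursive calls, if any, form one new batch of $J$. Split it into buckets as above.
4. Return the promoted columns and the new markers of $J$.

If an outermost call records any ties, the algorithm immediately moves $p$ to the rightmost of them. Every block containing a recorded tie then becomes inactive.

By induction on the level, an item becomes an input of a given block at most once, and an output at most once.

**Lemma 7** *Let $J$ be an active block with first column $f$. Every column of $J$ lies in the convex hull of the current outputs of $J$. Every item $(q,v)$ that $J$ has ever output satisfies $v\ge v_f$.*

*Proof* Both statements are trivial at level 0. At higher levels, every current output of a child is either a promoted column of $J$ or lies in a sealed bucket of $J$. This holds when $J$ becomes active, and Open preserves it unless a tie is recorded in $J$. The statements now follow by induction from Lemma 4(a) and (b). □

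#### 3.3.2 Combining the Blocks

Each maximal interval $I$, say of class $\ell$, has a monitor $M_I$ that works in the frame of the first column of $I$. Its members are the slacks of the current outputs of the level-$\ell$ blocks in $I$. These are falling by Lemmas 5 and 7. We build $M_I$ from scratch when $I$ becomes maximal, and discard it when $I$ ceases to be maximal.

There are too many of these monitors to check in every step, so we combine their guards. The *combiner* $C_\ell$ is a monitor that exists whenever some maximal interval has class at least $\ell$. Its members are the guards of $C_{\ell+1}$ and the guards of all $M_I$ of class $\ell$. There are $O(H_{\ell+1})$ of them.

The frame of $C_\ell$ is the leftmost column of any maximal interval of class at least $\ell$. By Lemma 5(c), its members are falling in that frame.

Whenever $C_{\ell+1}$ or some $M_I$ of class $\ell$ is created, changed or discarded, we rebuild $C_\ell$ from scratch. Removing a combiner counts as a rebuild. Thus, during a motion, every monitor has its frame to the right of $p$, and by Lemma 5(a) its point only increases.

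Lemmas 6(a) and 7 now give

**Corollary 8** *If all guards of $C_0$ are positive, at the current point or at a point reached by a motion, then every column to the right of $p$ has positive slack there.*

### 3.4 Processing a Step

Any guard of $C_0$ can be *traced* through the combiners to its origin. The origin is either a certificate of some monitor or the slack of an output stored in some $M_I$. Figure 1 gives the algorithm.

```
Settle:
  While some guard of C_0 is nonpositive, trace it to its origin:
    certificate:  replay it in its monitor;
    column j:     set p = j;
    marker:       Open its bucket; if ties were recorded,
                  set p to the rightmost of them.
    Bring the maximal intervals, monitors and combiners up to date.

Step 1:  Set p = 1, u = u_1, t = L_1(u).  Output a(1,1).

Step n > 1:
  1. Settle.
     While u differs from u_n:
       Move u toward u_n, keeping t = L_p(u), until a guard of C_0
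       becomes zero or u = u_n.
       Settle.
  2. If column n has slack at most 0:
       set p = n, discard all monitors, and then set t = L_n(u).
     Otherwise:
       add column n, initialize the newly active blocks, and
       update the maximal intervals, monitors and combiners.
  3. Output h(n) = P_n + t and the index p.
```

**Fig. 1** The online algorithm. If no interval is active, there are no guards

The end of a motion is found in constant time, since there are $O(1)$ guards and each is affine along the segment.

We check invariant (I). All guards are positive during a motion, except possibly at its end. By Corollary 8 and continuity, the columns to the right of $p$ keep nonnegative slack. The other columns do so by Lemma 5(a). Settle moves $p$ only to columns of nonpositive, hence zero, slack. Part 2 clearly preserves (I). By (3), the output is correct.

### 3.5 Running Time

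Fix any finite initial part of the execution within the first $N$ steps, not ending inside an iteration of Settle. Our bounds depend only on $N$, so they also prove termination.

We first count markers and then promoted columns.

**Lemma 9** *Over its whole life, a block $J$ of level $\ell\ge1$ creates at most $\varepsilon_\ell|J|$ markers and receives at most $2|J|$ inputs.*

*Proof* Define the *grade* of a bucket of a level-$\ell$ block as the minimum of $\ell$ and the grades of the buckets whose markers it holds. Grades lie in $\{1,\dots,\ell\}$.

We claim that every bucket of $J$ created by Open$(B)$ has a larger grade than $B$. Use induction on $\ell$. If a bucket is created, there was a recursive call, so $B$ has grade less than $\ell$. Each recursive call opens a bucket whose grade is at least that of $B$. By induction, the markers it returns belong to buckets of strictly larger grade. This proves the claim.

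Each batch produces at most $\sigma=2^{2AH_{\ell-1}}$ buckets, and each opened bucket of $J$ produces at most one batch of $J$. So $J$ creates at most $\sigma+\dots+\sigma^\ell\le2\sigma^\ell$ buckets. Since $H_{\ell-1}\ge8A\ell$, the number of markers is at most

$$2A\cdot2^{2A\ell H_{\ell-1}}\le2^{H_{\ell-1}^2-2H_{\ell-1}}=\varepsilon_\ell|J|.$$

The inputs of $J$ are at most $|J|$ columns and at most $|J|$ markers of its children. □

The next lemma is the heart of the analysis.

**Lemma 10** *For $\ell\ge1$, the blocks of level $\ell$ promote at most $12\varepsilon_\ell N$ columns in total.*

*Proof* Divide time into numbered *stages*, separated by the changes of $(u,t)$. Slacks are constant within a stage. While a block is active, every change of $(u,t)$ is a motion. This has two consequences for a block $J$.

(i) The slacks of the markers of $J$ do not increase while $J$ is active, by Lemmas 5 and 7.

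(ii) If $J$ is active in stages $i$ and $i+1$, all its columns have positive slack in stage $i$. Indeed, Settle finishes before each motion, so Corollary 8 applies.

Let $e(J)$ be the last stage during any part of which $J$ is active. For a stage $i$ in which $J$ is active, put

$$i^J=\max\{i,\,e(J)-1\}\in\{e(J)-1,\,e(J)\}.$$

An input released by $J$ in stage $i$ is *wasted* by $J$ if its slack is positive in stage $i^J$. Every promoted column is wasted. This follows from the promotion test if $i^J=i$, and from (ii) otherwise.

Call $J$ *bad* if, in some stage $i$, it opens a bucket all of whose markers have positive slack in stage $i^J$. Otherwise call it *good*.

*Good blocks waste little.* Let a good block waste $z$. Then, in one of the stages $e(J)-1$ and $e(J)$, the item $z$ has positive slack and some marker of its bucket does not. Apply Lemma 4(c) to each batch and to the slack functions of these two stages. By Lemma 9, a good block of level $\ell$ wastes at most

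$$2\cdot\varepsilon_\ell\cdot2|J|=4\varepsilon_\ell|J| \tag{5}$$

inputs.

*Bad blocks are rare.* Let $J$ be bad because of a bucket $B$ opened in stage $i$. By (i), all markers of $B$ have positive slack in stages $i,\dots,i^J$. So Settle did not open $B$ directly. Instead the parent $J'$ of $J$ was active and released a marker $z$ of $B$ in stage $i$.

Since $e(J')\le e(J)$, we have $i\le i^{J'}\le i^J$. Thus $J'$ wastes $z$. Different bad children give different wasted markers.

Let $b_\ell$ be the total length of the bad blocks of level $\ell$. Those with a bad parent have total length at most $b_{\ell+1}$. By (5), at most $4\varepsilon_{\ell+1}N$ have a good parent. Therefore

$$b_\ell\le b_{\ell+1}+2^{H_\ell}\cdot4\varepsilon_{\ell+1}N=b_{\ell+1}+4\cdot2^{-H_\ell}N.$$

Blocks longer than $N$ are never active, so $b_\ell=0$ for large $\ell$. It follows that $b_\ell\le8\cdot2^{-H_\ell}N\le8\varepsilon_\ell N$.

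Bad blocks of level $\ell$ promote at most $b_\ell$ columns, and good ones promote at most $4\varepsilon_\ell N$. □

**Lemma 11** *The first $N$ steps take $O(N)$ time.*

*Proof* By Lemmas 9 and 10, the level-$\ell$ blocks produce $O(\varepsilon_\ell N)$ outputs in total, for every $\ell\ge0$. The number of these blocks obeys the same bound. Each output is an input of the parent block at most once, where it costs $O(H_\ell)$ time to bucket and release.

Consider the intervals of class $\ell$. They have at most $H_{\ell+1}$ different heights, and intervals of one height are disjoint. Each is maximal during at most two periods, before and after the next larger dyadic interval is active. So their monitors are created, discarded and updated $O(H_{\ell+1}\varepsilon_\ell N)$ times. Each has at most $2^{H_{\ell+1}+1}$ members.

We keep the maximal intervals in an ordered list, and also by height. Adding a column costs $O(1)$ per newly active interval. Advancing $p$ removes a prefix of the list and splits at most one interval, in time proportional to its height.

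By Lemma 6, there is thus a constant $c$ for which the following hold.

- All the above work for level and class $\ell$ takes at most $H_{\ell+1}^c\varepsilon_\ell N$ time. This includes the replays in the monitors $M_I$, and also bounds the number of changes to them.
- One rebuild of $C_\ell$, with all its replays until the next rebuild, takes at most $H_{\ell+1}^c$ time and changes $C_\ell$ at most that many times.

Let $R_\ell$ be the number of rebuilds of $C_\ell$, which is zero for large $\ell$. Then

$$R_\ell\le H_{\ell+1}^c\varepsilon_\ell N+H_{\ell+2}^cR_{\ell+1}.$$

Since $H_1H_2\cdots H_{i+1}\le H_{i+1}^2$, unrolling gives $R_\ell\le N\sum_{i\ge\ell}\varepsilon_iH_{i+1}^{3c}$. The time spent on blocks, monitors and combiners is therefore

$$O\Big(N\sum_{i\ge0}(i+1)\,\varepsilon_iH_{i+1}^{4c}\Big).$$

For $i\ge1$ the summand is $(i+1)4^{-H_{i-1}}H_{i-1}^{16c}$, so the series converges.

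Every iteration of Settle changes or discards a monitor, and every combiner visited by its trace is then rebuilt or replayed. This pays for the tracing. Finally, every motion except the last of a step is followed by an iteration of Settle. □

## 4 Extensions

### 4.1 Recovering $c_n$ and $\beta_n$

Keep a set $E$ of at most $k+1$ indices whose vectors $\delta_j$ form an affine basis of the affine hull of $\delta_1,\dots,\delta_{n-1}$. This takes constant time per step. In step $n$, find any solution $(c,\beta)$ of

$$\beta\ge0,\qquad c+\langle\delta_j,\beta\rangle=a(n,j)-a(n-1,j)\quad(j\in E).$$

The system has constant size and is feasible by (2). Affine functions that agree on an affine basis agree on its hull, so the solution satisfies (2) for all $j<n$. We may use it as $(c_n,\beta_n)$. This completes the proof of Theorem 2.

### 4.2 Sliding Windows

**Corollary 12** *Let $l_1\le l_2\le\cdots$, where $1\le l_n\le n$ and $l_n$ is revealed in step $n$. Under the hypotheses of Theorem 2, the values $\min_{l_n\le j\le n}a(n,j)$ can be computed online in $O(N)$ total time.*

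*Proof* Require (I) only for the columns in the window. If $p<l_n$ after Part 2 of Fig. 1, set $p=l_n-1$ and update the structure. Then alternate Settle with a new kind of motion, in which $u$ is fixed and $t$ rises until a guard of $C_0$ becomes zero. Some guard does become zero, by Corollary 8, because the slack of column $n$ decreases without bound.

Stop once Settle has moved $p$. Invariant (I) then holds again.

The new motions decrease no coordinate in any frame, and each is preceded by Settle. The analysis of Sect. 3.5 therefore applies unchanged. □

### 4.3 Orders That Change over Time

Sometimes no single coordinate system makes both $u_n$ and $v_j$ monotone. It is enough to have a suitable system in each step.

**Theorem 13** *Fix $k$. Let $a$ have the form (3), where $P_n,q_n\in\mathbb R$, $u_n,v_n\in\mathbb R^k$ and an invertible $k\times k$ matrix $T_n$ are supplied in step $n$. Suppose that, for $n\ge2$,*

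$$T_nT_{n-1}^{-1}\ge0,\qquad T_n(v_n-v_{n-1})\ge0,\qquad(u_n-u_{n-1})^{\mathsf T}T_{n-1}^{-1}\ge0. \tag{6}$$

*Then (1), and its sliding-window version, can be solved online in $O(N)$ total time.*

*Proof* Write $v\ge_mv'$ if $T_m(v-v')\ge0$. By the first condition in (6), $T_mT_{m'}^{-1}\ge0$ for $m'\le m$, so $\ge_{m'}$ implies $\ge_m$. The second condition then gives $v_m\ge_m\dots\ge_mv_1$. By the first and third, the vector $u^{(m)}=(T_m^{-1})^{\mathsf T}u$ never decreases after step $m$.

Give the interval $[f,m]$ the frame $(u^{(m)},y_f)$. We have

$$\langle u,v-v'\rangle=\langle u^{(m)},T_m(v-v')\rangle,\qquad u^{(m')}=(T_mT_{m'}^{-1})^{\mathsf T}u^{(m)}.$$

With these identities, the proof of Lemma 5 gives the following.

(a) After step $m$, a motion with $p<f$ decreases no coordinate of the frame of $[f,m]$. No motion along a segment decreases the slack of a column $j\le p$.

(b) If $v\ge_mv_f$, the slack of $(q,v)$ is falling in the frame of $[f,m]$.

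(c) A function that is falling in the frame of an interval is falling in the frame of any interval containing it.

Let each block $[f,m]$ apply Lemma 4 in the coordinates $(q,T_mv)$. Lemma 7 then holds with $\ge_m$ in place of $\ge$. Let $M_I$ use the frame of $I$. Let $C_\ell$ use the frame of the smallest interval containing all maximal intervals of class at least $\ell$.

Sections 3 and 4.2 use the monotonicity of $u_n$ and $v_j$ only through Lemmas 5 and 7, so the theorem follows. □

### 4.4 Why the $\delta_j$ Are Supplied

For $k=1$, access to the entries is enough [3]. A short example shows that this fails for $k=2$.

Let $M=N+1$ and $a(n,j)=jM^{-n}$. This array has order one. Choose $j_0<n_0\le N$, and subtract $j_0M^{-n_0}$ from $a(n,j_0)$ for all $n\ge n_0$. Only the differences between rows $n_0$ and $n_0-1$ change. They become

$$g_j=-\big(jN+j_0[j=j_0]\big)M^{-n_0},$$

which is nonincreasing in $j$. So the new array has order two, with $\delta_j=(-j,g_j)$.

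In the first $n_0$ rows the two arrays differ only at $(n_0,j_0)$, yet their values of $h(n_0)$ differ. A deterministic algorithm that sees only entries must therefore read $N(N-1)/2$ of them.

## 5 Applications

### 5.1 $D$-Medians with Several Traffic Classes

In the directed-line median problem [3, 15], users arrive from left to right, and each is served by the nearest server at or to the left of its position. Suppose there are $k$ classes of traffic, and each link has its own nonnegative price for each class.

Let $w_r\in\mathbb R^k_{\ge0}$ be the demand of user $r$. Let $x_r\in\mathbb R^k$ be the vector of total prices from user 1 to user $r$. The optimal cost of serving users $1,\dots,n$ with $i$ servers satisfies, for $i\ge2$,

$$\mathrm{OPT}(i,n)=\min_{i\le j\le n}\Big\{\mathrm{OPT}(i-1,j-1)+\sum_{r=j}^n\langle w_r,x_r-x_j\rangle\Big\}.$$

Prefix sums give $\mathrm{OPT}(1,n)$ and each entry in constant time. Consecutive rows differ by $\langle w_n,x_n\rangle-\langle w_n,x_j\rangle$, which is (2) with $\beta_n=w_n$ and $\delta_j=-x_j$.

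Run one copy of the algorithm for each $i\le D$. For fixed $k$, this maintains the optimal cost in $O(D)$ amortized time per user, the bound obtained in [3] for one class.

### 5.2 Segmentation with Polynomial Costs

Vectors $w_1,w_2,\ldots\in\mathbb R^r_{\ge0}$ arrive one at a time and must be cut into consecutive segments. A segment starting at $j$ has an arbitrary setup cost $K_j$, revealed with $w_j$. It also costs $G$ of the sum of its vectors. With $s_n=w_1+\dots+w_n$ and $h(0)=0$,

$$h(n)=\min_{1\le j\le n}\{h(j-1)+K_j+G(s_n-s_{j-1})\}. \tag{7}$$

**Corollary 14** *Let $G$ be a polynomial with nonnegative coefficients, of fixed degree, in a fixed number of variables. Then (7) can be solved online in $O(1)$ amortized time per step. The same holds if segments must obey an upper bound on their length.*

*Proof* Let $\mu(z)$ be the vector of all monomials of degree at most $\deg G$, including 1. Write $G(z)=g^{\mathsf T}\mu(z)$ with $g\ge0$.

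The binomial theorem gives matrices $E(s)$ with $\mu(z+s)=E(s)\mu(z)$. They satisfy $E(s)E(s')=E(s+s')$ and $E(0)=\mathrm{Id}$. Moreover $E(s)\ge\mathrm{Id}$ when $s\ge0$. Set

$$T_n=E(s_n),\qquad u_n=E(s_n)^{\mathsf T}g,\qquad v_j=-\mu(-s_{j-1}).$$

Then $-\langle u_n,v_j\rangle=G(s_n-s_{j-1})$. So (7) has the form (3), with $P_n=0$ and $q_j=h(j-1)+K_j$. The three expressions in (6) are

$$E(w_n),\qquad\mu(w_{n-1}+w_n)-\mu(w_n),\qquad g^{\mathsf T}(E(w_n)-\mathrm{Id}).$$

All are nonnegative, so Theorem 13 applies. A length bound is a sliding window. □

## 6 Open Problems

With the column factors supplied, the linear-time Monge speedup can be maintained online for every fixed nonnegative rank. Our constants grow very quickly with $k$, and we make no claim of practicality. Is there a bound of $k^{O(1)}N$ that is independent of the magnitudes of the entries?

Our bound is also only amortized, whereas the algorithm of [3] takes $O(\log N)$ time in every step. For which $k$ can constant amortized time be combined with polylogarithmic worst-case time?
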